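\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\h}{\mathcal{H}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\f}{\boldsymbol}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\psum}{\mathbin{\square}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\title{A short convergence proof for primal-dual methods with parallel sums
of linearly composed monotone operators}
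\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} We give a short, self-contained proof of the convergence
theorems of Bo\c t and Hendrich for two primal-dual methods that split
parallel sums of linearly composed maximally monotone operators. The theorems
are obtained in full: in arbitrary real Hilbert spaces, with summable errors
and for all of the original parameters. Both follow from one elementary lemma
about a monotone operator that is not assumed to be maximal. The proof uses no
theorem on sums of maximally monotone operators, no averaged operators and no
convergence result for another algorithm.

\section{Introduction}

In image restoration, first- and second-order total variation functionals are
often combined by infimal convolution (see \cite{ChaLio97}). The optimality
conditions of such models are monotone inclusions which contain parallel sums
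of linearly composed operators. Splitting methods for them were given by Becker
and Combettes \cite{BecCom14} and by Bo\c t and Hendrich \cite{BotHen}. The
latter authors studied the following problem.

\begin{problem}\label{prob}
Let $\h$ and $\g_i,\X_i,\Y_i$, $i=1,\ldots,m$, be real Hilbert spaces. The data
are vectors $z\in\h$ and $r_i\in\g_i$, maximally monotone operators $A$ on
$\h$, $B_i$ on $\X_i$ and $D_i$ on $\Y_i$, a $\mu^{-1}$-cocoercive operator
$C:\h\to\h$ with $\mu>0$, and nonzero bounded linear operators $L_i:\h\to\g_i$,
$K_i:\g_i\to\X_i$ and $M_i:\g_i\to\Y_i$. The primal inclusion is
\begin{equation}\label{primal}
z\in A\ov x+\sum_{i=1}^m L_i^*\Big((K_i^*\circ B_i\circ K_i)\psum
(M_i^*\circ D_i\circ M_i)\Big)(L_i\ov x-r_i)+C\ov x .
\end{equation}
One seeks a \emph{primal-dual solution}, that is, a tuple
$(\ov x,\ov{\f p},\ov{\f q},\ov{\f y})$ with $\ov x\in\h$, $\ov p_i\in\X_i$,
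$\ov q_i\in\Y_i$ and $\ov y_i\in\g_i$ such that, for $i=1,\ldots,m$,
\begin{equation}\label{pd}
\begin{gathered}
z-\sum_{j=1}^m L_j^*K_j^*\ov p_j\in A\ov x+C\ov x,\\
K_i(L_i\ov x-\ov y_i-r_i)\in B_i^{-1}\ov p_i,\qquad
M_i\ov y_i\in D_i^{-1}\ov q_i,\qquad K_i^*\ov p_i=M_i^*\ov q_i .
\end{gathered}
\end{equation}
\end{problem}

The main result of \cite{BotHen}, Theorem 3.1, is the convergence of a method
of forward-backward type for this problem. Its companion, Theorem 3.2, treats a
method of forward-backward-forward type. The proof of the first theorem builds
a maximally monotone sum on a product of six spaces and inverts a
preconditioner. It then transfers maximality, cocoercivity and the errors to a
new metric, and concludes by \cite[Corollary 6.5]{Com04}, which rests on the
theory of averaged operators. The second theorem is deduced from a different
result, \cite[Theorem 2.5]{BriCom11}. A later treatment of the problem in
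\cite{CLTD21} also proceeds by reduction to known splitting methods.

The most direct general analyses that we know are those of Latafat and Patrinos
\cite[Theorem 3.1]{LatPat17} and Giselsson
\cite[Proposition 6 and Theorem 2]{Gis21}. These results concern exact
iterations, and they identify weak cluster points by the sum theorem for
maximally monotone operators. Closest to our argument is the hybrid
proximal-extragradient method of Solodov and Svaiter \cite{SolSva99}, which
contains Tseng's method \cite{Tse00}. Svaiter \cite{Sva14} showed that it also
covers forward-backward steps and summable errors, by working with the
$\varepsilon$-enlargements of a maximally monotone operator.

We prove both theorems without maximality in the product space and without
enlargements. There are three steps.
\begin{enumerate}
\item The six groups of variables are collected into two blocks. The first
method then has the form of the iteration of Condat \cite{Con13} and V\~u
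\cite{Vu13} (see also \cite{ChaPoc11}).
\item Let $R$ be the residual of one exact step. Adding one inequality for each
block shows that, for a suitable constant $\kappa$, the pairs
$(w-\kappa Rw,Rw)$ form a monotone set. The choice of $\kappa$ absorbs the
cocoercive term, so no enlargement is needed.
\item A weak cluster point is identified by comparing the iterates with one
step of the method started at that point. This takes the place of maximality
and serves both methods.
\end{enumerate}
Beyond elementary Hilbert space theory we use only Minty's theorem, and only
to know that the resolvents in the algorithms are defined. The separate
estimates are known and are credited where they occur. Our contribution is an
arrangement of them in which the general theory is not needed.

Section \ref{secPre} fixes the notation and proves the lemma. Section
\ref{secMain} states the two algorithms and proves their convergence. Section
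\ref{secConv} records the consequence for convex minimization.

\section{Notation and preliminaries}\label{secPre}

Let $\K$ be a real Hilbert space. We write $\rightharpoonup$ for weak and $\to$
for strong convergence. As in \cite{BecCom14,BotHen}, $s_n\approx s_n'$ means
that $\sum_{n\ge0}\|s_n-s_n'\|<+\infty$.

An operator $S:\K\to2^{\K}$ is \emph{monotone} if $\ip{g-g'}{u-u'}\ge0$
whenever $g\in Su$ and $g'\in Su'$, and \emph{maximally monotone} if it also
has no proper monotone extension. We put $\zer S=\{u:0\in Su\}$,
$S_1\psum S_2=(S_1^{-1}+S_2^{-1})^{-1}$ and $J_S=(\Id+S)^{-1}$. For monotone $S$
and $\gamma>0$, the Cauchy--Schwarz inequality shows that $J_{\gamma S}$ is
single-valued and $1$-Lipschitz on its domain. If $S$ is maximally monotone,
then $J_{\gamma S}$ and $J_{\gamma S^{-1}}$ are defined everywhere (Minty's
theorem \cite{Min62}).

An operator $C:\h\to\h$ is \emph{$\mu^{-1}$-cocoercive} if
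$\ip{Cx-Cx'}{x-x'}\ge\mu^{-1}\|Cx-Cx'\|^2$ for all $x,x'$. It is then
$\mu$-Lipschitz. It is \emph{uniformly monotone at $\ov x$} if
$\ip{Cx-C\ov x}{x-\ov x}\ge\phi(\|x-\ov x\|)$ for all $x$, for some
nondecreasing $\phi:[0,+\infty)\to[0,+\infty]$ that vanishes only at $0$.

The next lemma is the only weak convergence argument in this article. Condition
\eqref{rel} and inequality \eqref{fejer} come from \cite{SolSva99} (see also
\cite{Sva14}). The errors are treated in the quasi-Fej\'er manner of
\cite{Com01}, the second paragraph of the proof adapts the easy half of Minty's
characterization of maximality, and the third is Opial's argument \cite{Opi67}.

\begin{lemma}\label{lem}
Let $S:\K\to2^{\K}$ be monotone with $\zer S\ne\varnothing$, let
$\eta\in[0,1)$, and let $(t_n)_{n\ge0}$ be real numbers with $\inf_n t_n>0$.
Suppose that the maps $U_n,G_n:\K\to\K$ satisfy, for all $w\in\K$ and $n\ge0$,
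\begin{equation}\label{rel}
G_nw\in S(U_nw)\qquad\text{and}\qquad
\|w-U_nw-t_nG_nw\|\le\eta\,\|w-U_nw\| .
\end{equation}
If $w_{n+1}\approx w_n-t_nG_nw_n$, then $\sum_{n}\|w_n-U_nw_n\|^2<+\infty$ and
$(w_n)_{n\ge0}$ converges weakly to a zero of $S$.
\end{lemma}

\begin{proof}
Put $u_n=U_nw_n$, $g_n=G_nw_n$ and $w_n^+=w_n-t_ng_n$. For every $s\in\zer S$,
\begin{equation}\label{fejer}
\begin{aligned}
\|w_n-s\|^2-\|w_n^+-s\|^2
&=\|w_n-u_n\|^2-\|w_n^+-u_n\|^2+2t_n\ip{g_n}{u_n-s}\\
&\ge(1-\eta^2)\|w_n-u_n\|^2 .
\end{aligned}
\end{equation}
Let $e_n=\sum_{k\ge n}\|w_{k+1}-w_k^+\|$, so that $e_n\to0$, and let
$d_n=\|w_n-s\|+e_n$. Since $d_{n+1}\le\|w_n^+-s\|+e_n$ and
$\|w_n^+-s\|\le\|w_n-s\|$, expanding the squares gives
$d_n^2-d_{n+1}^2\ge(1-\eta^2)\|w_n-u_n\|^2$. Hence $\|w_n-s\|$ converges and
$\sum_n\|w_n-u_n\|^2<+\infty$. Moreover $g_n\to0$, because
$t_n\|g_n\|\le2\|w_n-u_n\|$.

Let $w$ be the weak limit of a subsequence of $(w_n)$, and put $u=U_0w$ and
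$g=G_0w$. Passing to the limit in $\ip{g_n-g}{u_n-u}\ge0$ along this
subsequence gives $\ip{g}{w-u}\le0$. By \eqref{rel}, however,
$t_0\ip{g}{w-u}\ge(1-\eta)\|w-u\|^2$. Thus $u=w$, and then $g=0$ by
\eqref{rel}. So $w\in\zer S$.

If $s$ and $s'$ are two such limits, then $\|w_n-s'\|^2-\|w_n-s\|^2$ converges,
and hence so does $\ip{w_n}{s-s'}$. This forces $\ip{s}{s-s'}=\ip{s'}{s-s'}$,
that is, $s=s'$. The bounded sequence $(w_n)$ therefore converges weakly to a
zero of $S$.
\end{proof}

\section{Convergence of the primal-dual schemes}\label{secMain}

Bold letters $\f p,\f q,\f v,\f z,\f y,\f r$ denote $m$-tuples, with
$p_i\in\X_i$, $q_i\in\Y_i$ and $v_i,z_i,y_i\in\g_i$. As in \cite{BotHen}, the
variables $z_i$ are unrelated to the given vector $z$. We form the blocks
\[
a=(x,\f p,\f q),\qquad b=(\f v,\f z,\f y),\qquad w=(a,b),
\]
and let $\K$ be the Hilbert direct sum in which $w$ lies. Accents and iteration
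indices are shared by a vector and its components. Define
\begin{align*}
\f Aa&=(Ax-z)\times\textstyle\prod_iB_i^{-1}p_i\times\prod_iD_i^{-1}q_i,
&\f Ca&=(Cx,\f0,\f0),\\
\f Ta&=\big((L_ix)_i,\,(-K_i^*p_i)_i,\,(-M_i^*q_i)_i\big),
&\f Nb&=(\f r+\f z+\f y,\,-\f v,\,-\f v).
\end{align*}
Then $\f T^*b=\big(\sum_iL_i^*v_i,(-K_iz_i)_i,(-M_iy_i)_i\big)$. The operator
$\f A$ is monotone, and so is $\f N$, since $\ip{\f Nb-\f Nb'}{b-b'}=0$. Let
\[
Z=\{(a,b)\in\K:\ -\f Ca-\f T^*b\in\f Aa,\ \ \f Ta=\f Nb\}.
\]
In components, $w\in Z$ says that $z-\sum_iL_i^*v_i\in Ax+Cx$ and, for all $i$,
\begin{equation}\label{comp}
p_i\in B_i(K_iz_i),\quad q_i\in D_i(M_iy_i),\quad
z_i+y_i=L_ix-r_i,\quad v_i=K_i^*p_i=M_i^*q_i .
\end{equation}
By the definition of the parallel sum, \eqref{comp} can be solved for
$p_i,q_i,z_i,y_i$ exactly when
$v_i\in\big((K_i^*\circ B_i\circ K_i)\psum(M_i^*\circ D_i\circ M_i)\big)(L_ix-r_i)$.
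Hence $Z\neq\varnothing$ if and only if \eqref{primal} has a solution, which is
the range hypothesis of \cite{BotHen}. Eliminating $v_i$ and $z_i$ shows that
$(x,\f p,\f q,\f y)$ is a primal-dual solution whenever $w\in Z$.

Both algorithms solve the same linear equation. Given positive step sizes, let
$\f P$ multiply the components $x,p_i,q_i$ of $a$ by
$\tau,\theta_{1,i},\theta_{2,i}$, and let $\f Q$ multiply the components
$v_i,z_i,y_i$ of $b$ by $\sigma_i,\gamma_{1,i},\gamma_{2,i}$. For given $b$ and
$a^\circ$, the equation
\begin{equation}\label{lin}
\f Q^{-1}(b-\wh b)+\f Ta^\circ=\f N\wh b
\end{equation}
has the components $\wh v_i=v_i+\sigma_i(L_ix^\circ-r_i-\wh z_i-\wh y_i)$,
$\wh z_i=z_i+\gamma_{1,i}(\wh v_i-K_i^*p_i^\circ)$ and
$\wh y_i=y_i+\gamma_{2,i}(\wh v_i-M_i^*q_i^\circ)$. Inserting the first into the
other two gives
\begin{align*}
\wh z_i+\sigma_i\gamma_{1,i}(\wh z_i+\wh y_i)&=u_{1,i}
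:=z_i+\gamma_{1,i}\big(-K_i^*p_i^\circ+v_i+\sigma_i(L_ix^\circ-r_i)\big),\\
\wh y_i+\sigma_i\gamma_{2,i}(\wh z_i+\wh y_i)&=u_{2,i}
:=y_i+\gamma_{2,i}\big(-M_i^*q_i^\circ+v_i+\sigma_i(L_ix^\circ-r_i)\big).
\end{align*}
So the unique solution of \eqref{lin} is given by the formula for $\wh v_i$
together with
\begin{equation}\label{sol}
\wh z_i=\frac{(1+\sigma_i\gamma_{2,i})u_{1,i}-\sigma_i\gamma_{1,i}u_{2,i}}
{1+\sigma_i(\gamma_{1,i}+\gamma_{2,i})},\qquad
\wh y_i=\frac{u_{2,i}-\sigma_i\gamma_{2,i}\wh z_i}{1+\sigma_i\gamma_{2,i}} .
\end{equation}

\begin{remark}\label{err}
In the algorithms below, each right-hand side is a Lipschitz function of $w_n$
and of the quantities computed earlier in the same iteration, with a constant
independent of $n$. Such functions preserve $\approx$. By induction over the
finitely many lines, every computed quantity is therefore $\approx$ its value
in an error-free iteration started at the same point $w_n$.
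\end{remark}

\subsection{The algorithm of forward-backward type}

We begin with Algorithm 3.1 and Theorem 3.1 of \cite{BotHen}.

\begin{algorithm}\label{alg1}
Choose $w_0\in\K$ and positive numbers
$\tau,\theta_{1,i},\theta_{2,i},\gamma_{1,i},\gamma_{2,i},\sigma_i$ with
\begin{equation}\label{step}
2\mu^{-1}(1-\ov\alpha)\min_{i}\Big\{\frac1\tau,\frac1{\theta_{1,i}},
\frac1{\theta_{2,i}},\frac1{\gamma_{1,i}},\frac1{\gamma_{2,i}},
\frac1{\sigma_i}\Big\}>1,
\end{equation}
where
\[
\ov\alpha=\Big(\max_{j}\Big\{\tau\textstyle\sum_i\sigma_i\|L_i\|^2,\
\theta_{1,j}\gamma_{1,j}\|K_j\|^2,\
\theta_{2,j}\gamma_{2,j}\|M_j\|^2\Big\}\Big)^{1/2}.
\]
Choose $\varepsilon\in(0,1)$ and $\lambda_n\in[\varepsilon,1]$. For $n\ge0$,
with $i$ running through $1,\ldots,m$, compute
\[
\left\lfloor\begin{aligned}
\wt x_n&\approx J_{\tau A}\big(x_n-\tau(Cx_n+\textstyle\sum_jL_j^*v_{j,n}-z)\big)\\
\wt p_{i,n}&\approx J_{\theta_{1,i}B_i^{-1}}(p_{i,n}+\theta_{1,i}K_iz_{i,n})\\
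\wt q_{i,n}&\approx J_{\theta_{2,i}D_i^{-1}}(q_{i,n}+\theta_{2,i}M_iy_{i,n})\\
u_{1,i,n}&\approx z_{i,n}+\gamma_{1,i}\big(K_i^*(p_{i,n}-2\wt p_{i,n})+v_{i,n}
 +\sigma_i(L_i(2\wt x_n-x_n)-r_i)\big)\\
u_{2,i,n}&\approx y_{i,n}+\gamma_{2,i}\big(M_i^*(q_{i,n}-2\wt q_{i,n})+v_{i,n}
 +\sigma_i(L_i(2\wt x_n-x_n)-r_i)\big)\\
\wt z_{i,n}&\approx\big((1+\sigma_i\gamma_{2,i})u_{1,i,n}
 -\sigma_i\gamma_{1,i}u_{2,i,n}\big)\big/\big(1+\sigma_i(\gamma_{1,i}+\gamma_{2,i})\big)\\
\wt y_{i,n}&\approx(u_{2,i,n}-\sigma_i\gamma_{2,i}\wt z_{i,n})/(1+\sigma_i\gamma_{2,i})\\
\wt v_{i,n}&\approx v_{i,n}+\sigma_i\big(L_i(2\wt x_n-x_n)-r_i-\wt z_{i,n}-\wt y_{i,n}\big)\\
w_{n+1}&=w_n+\lambda_n(\wt w_n-w_n).
\end{aligned}\right.
\]
\end{algorithm}

\begin{theorem}\label{th1}
Assume that \eqref{primal} has a solution. Then, for the sequences of Algorithm
\ref{alg1}, Problem \ref{prob} has a primal-dual solution
$(\ov x,\ov{\f p},\ov{\f q},\ov{\f y})$ with the following properties.
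\begin{enumerate}
\item[(i)] $x_n\rightharpoonup\ov x$, $p_{i,n}\rightharpoonup\ov p_i$,
$q_{i,n}\rightharpoonup\ov q_i$ and $y_{i,n}\rightharpoonup\ov y_i$ for all $i$.
\item[(ii)] If $C$ is uniformly monotone at $\ov x$, the convergence of
$(x_n)_{n\ge0}$ is strong.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=\tau^{-1}-\sum_i\sigma_i\|L_i\|^2$. By \eqref{step} we have
$\ov\alpha<1$ and $\rho\ge(1-\ov\alpha^2)/\tau\ge(1-\ov\alpha)/\tau>\mu/2$. Thus
$\kappa:=1-\mu/(4\rho)>1/2$, and
\begin{equation}\label{weak}
\ov\alpha<1,\qquad 0<\inf_n\lambda_n\le\sup_n\lambda_n<2\kappa .
\end{equation}

\emph{The inner product.} As in He and Yuan \cite{HeYua12} and in
\cite{Con13,Vu13,BotHen}, consider the bounded symmetric bilinear form
\[
[w,w']=\ip{\f P^{-1}a}{a'}+\ip{\f Q^{-1}b}{b'}-\ip{\f Ta}{b'}-\ip{\f Ta'}{b}.
\]
Completing the square with $c=b-\f Q\f Ta$, we get
\begin{align*}
[w,w]&=\ip{\f Q^{-1}c}{c}+\ip{\f P^{-1}a}{a}-\ip{\f Q\f Ta}{\f Ta}\\
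&\ge\ip{\f Q^{-1}c}{c}+\rho\|x\|^2+(1-\ov\alpha^2)\sum_{i=1}^m
\Big(\frac{\|p_i\|^2}{\theta_{1,i}}+\frac{\|q_i\|^2}{\theta_{2,i}}\Big).
\end{align*}
In particular $[w,w]\ge\rho\|x\|^2$. Also, $[w,w]$ dominates a positive multiple
of $\|a\|^2+\|c\|^2$, and hence of $\|w\|^2$. So $[\cdot,\cdot]$ is an inner
product with an equivalent norm, and it leaves the meaning of
$\rightharpoonup$, $\to$ and $\approx$ unchanged.

\emph{One exact step.} For $w\in\K$, let $\wh w$ be the error-free output of the
first eight lines of the iteration, started at $w$, and put $Rw=w-\wh w$. By
the definition of the resolvent, and by \eqref{lin}--\eqref{sol} with
$a^\circ=2\wh a-a$, the point $\wh w$ is characterized by
\begin{equation}\label{two}
\f P^{-1}(a-\wh a)-\f Ca-\f T^*b\in\f A\wh a,\qquad
\f Q^{-1}(b-\wh b)+\f T(2\wh a-a)=\f N\wh b .
\end{equation}
Hence $Rw=0$ if and only if $w\in Z$. By Remark \ref{err},
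$w_{n+1}\approx w_n-\lambda_nRw_n$.

Take two starting points, and let $\Delta$ denote the difference between the
two values of any quantity. Since $\f A$ and $\f N$ are monotone, \eqref{two}
gives
\begin{align*}
\ip{\f P^{-1}\Delta(a-\wh a)}{\Delta\wh a}-\ip{\f T\Delta\wh a}{\Delta b}
&\ge\ip{\Delta(Cx)}{\Delta\wh x},\\
\ip{\f Q^{-1}\Delta(b-\wh b)}{\Delta\wh b}
-\ip{\f T\Delta(a-\wh a)}{\Delta\wh b}+\ip{\f T\Delta\wh a}{\Delta\wh b}&\ge0 .
\end{align*}
The sum of these two inequalities is
\begin{equation}\label{key}
[\Delta(Rw),\Delta\wh w]\ge\ip{\Delta(Cx)}{\Delta\wh x}.
\end{equation}
By cocoercivity, its right-hand side is at least
\begin{equation}\label{coco}
\begin{aligned}
\mu^{-1}\|\Delta(Cx)\|^2-\|\Delta(Cx)\|\,\|\Delta(x-\wh x)\|
&\ge-\tfrac\mu4\|\Delta(x-\wh x)\|^2\\
&\ge-(1-\kappa)\,[\Delta(Rw),\Delta(Rw)] .
\end{aligned}
\end{equation}
With $Uw:=\wh w+(1-\kappa)Rw=w-\kappa Rw$, we obtain
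\begin{equation}\label{mono}
[\Delta(Rw),\Delta(Uw)]\ge0 .
\end{equation}

(i) Let $S$ be the operator with graph $\{(Uw,Rw):w\in\K\}$. It is monotone on
$(\K,[\cdot,\cdot])$ by \eqref{mono}, and $\zer S=Z\ne\varnothing$. Furthermore,
\[
w-Uw-\lambda_nRw=(1-\lambda_n/\kappa)(w-Uw),
\]
and $\eta:=\sup_n|1-\lambda_n/\kappa|<1$ by \eqref{weak}. Lemma \ref{lem}, with
$U_n=U$, $G_n=R$ and $t_n=\lambda_n$, yields $Rw_n\to0$ and
$w_n\rightharpoonup\ov w\in Z$.

(ii) Apply \eqref{key} to the points $w_n$ and $\ov w$. As $(w_n)$ is bounded
and $Rw_n\to0$,
\[
\phi(\|x_n-\ov x\|)\le\ip{Cx_n-C\ov x}{x_n-\ov x}
\le[Rw_n,\wh w_n-\ov w]+\mu\|x_n-\ov x\|\,\|x_n-\wh x_n\|\to0 .
\]
Since $\phi$ is nondecreasing and positive away from $0$, it follows that
$x_n\to\ov x$.
\end{proof}

\begin{remark}
The proof uses the hypotheses on the parameters only through \eqref{weak}, so
Theorem \ref{th1} holds under this weaker condition. If $C=0$, then $\mu$ may
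be taken arbitrarily small, and $\ov\alpha<1$ together with
$\lambda_n\in[\varepsilon,2-\varepsilon]$ is enough. This recovers
\cite[Remark 3.2]{BotHen}. Parameter ranges of the form \eqref{weak} are known
(see \cite{Con13,LatPat17}), and we claim no novelty for them.
\end{remark}

\begin{remark}
The estimate \eqref{coco} is standard (see \cite{Sva14,LatPat17,Gis21}).
Inequality \eqref{mono} says that $R$ is $\kappa$-cocoercive for
$[\cdot,\cdot]$. This corresponds to the known conical averagedness of
forward-backward maps \cite{BDP22}; a related direct argument for three-operator
splitting is given in \cite{AraTor22}. Preconditioned proximal steps are also
viewed as forward steps on a residual in \cite{Alc26}. None of these results is
invoked above.
\end{remark}

\subsection{The algorithm of forward-backward-forward type}

We turn to Algorithm 3.2 and Theorem 3.2 of \cite{BotHen}. In this subsection
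$C$ need not be cocoercive.

\begin{algorithm}\label{alg2}
Let
\[
\beta=\mu+\Big(\max_j\Big\{\textstyle\sum_i\|L_i\|^2,\ \|K_j\|^2,\
\|M_j\|^2\Big\}\Big)^{1/2}.
\]
Choose $w_0\in\K$, $\varepsilon\in(0,\frac1{\beta+1})$ and
$\gamma_n\in[\varepsilon,\frac{1-\varepsilon}\beta]$. For $n\ge0$, with $i$
running through $1,\ldots,m$, compute
\[
\left\lfloor\begin{aligned}
\wt x_n&\approx J_{\gamma_nA}\big(x_n-\gamma_n(Cx_n+\textstyle\sum_jL_j^*v_{j,n}-z)\big)\\
\wt p_{i,n}&\approx J_{\gamma_nB_i^{-1}}(p_{i,n}+\gamma_nK_iz_{i,n})\\
\wt q_{i,n}&\approx J_{\gamma_nD_i^{-1}}(q_{i,n}+\gamma_nM_iy_{i,n})\\
u_{1,i,n}&\approx z_{i,n}-\gamma_n\big(K_i^*p_{i,n}-v_{i,n}-\gamma_n(L_ix_n-r_i)\big)\\
u_{2,i,n}&\approx y_{i,n}-\gamma_n\big(M_i^*q_{i,n}-v_{i,n}-\gamma_n(L_ix_n-r_i)\big)\\
\wt z_{i,n}&\approx\big((1+\gamma_n^2)u_{1,i,n}-\gamma_n^2u_{2,i,n}\big)/(1+2\gamma_n^2)\\
\wt y_{i,n}&\approx(u_{2,i,n}-\gamma_n^2\wt z_{i,n})/(1+\gamma_n^2)\\
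\wt v_{i,n}&\approx v_{i,n}+\gamma_n(L_ix_n-r_i-\wt z_{i,n}-\wt y_{i,n})\\
a_{n+1}&\approx\wt a_n+\gamma_n\big(\f Ca_n-\f C\wt a_n+\f T^*(b_n-\wt b_n)\big)\\
b_{n+1}&\approx\wt b_n-\gamma_n\f T(a_n-\wt a_n).
\end{aligned}\right.
\]
\end{algorithm}

Written in components, the last two lines are the six correction steps of
\cite{BotHen}.

\begin{theorem}\label{th2}
Let $C$ be merely monotone and $\mu$-Lipschitz, and assume that \eqref{primal}
has a solution. Then, for the sequences of Algorithm \ref{alg2}, Problem
\ref{prob} has a primal-dual solution $(\ov x,\ov{\f p},\ov{\f q},\ov{\f y})$
with the following properties.
\begin{enumerate}
\item[(i)] $\sum_{n\ge0}\|w_n-\wt w_n\|^2<+\infty$.
\item[(ii)] Both $(x_n,\f p_n,\f q_n,\f y_n)$ and
$(\wt x_n,\wt{\f p}_n,\wt{\f q}_n,\wt{\f y}_n)$ converge weakly to
$(\ov x,\ov{\f p},\ov{\f q},\ov{\f y})$.
\end{enumerate}
\end{theorem}

\begin{proof}
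We use the original inner product of $\K$. The map
$(a,b)\mapsto(\f T^*b,-\f Ta)$ is skew and has norm $\|\f T\|\le\beta-\mu$. Hence
$Ew:=(\f Ca+\f T^*b,-\f Ta)$ is monotone and $\beta$-Lipschitz. The operator
$Sw:=(\f Aa\times\{\f Nb\})+Ew$ is then monotone, and $\zer S=Z\neq\varnothing$.

Let $U_nw=(\wh a,\wh b)$ be the error-free output of the first eight lines of
iteration $n$, started at $w$. By the definition of the resolvent, and by
\eqref{lin}--\eqref{sol} with $a^\circ=a$ and all step sizes equal to
$\gamma_n$,
\[
\gamma_n^{-1}(a-\wh a)-\f Ca-\f T^*b\in\f A\wh a,\qquad
\gamma_n^{-1}(b-\wh b)+\f Ta=\f N\wh b .
\]
Therefore $G_nw:=\gamma_n^{-1}(w-U_nw)-Ew+EU_nw$ belongs to $S(U_nw)$, and
\[
\|w-U_nw-\gamma_nG_nw\|=\gamma_n\|Ew-EU_nw\|\le(1-\varepsilon)\|w-U_nw\| .
\]
By Remark \ref{err}, $\wt w_n\approx U_nw_n$ and
\[
w_{n+1}\approx U_nw_n+\gamma_n(Ew_n-EU_nw_n)=w_n-\gamma_nG_nw_n .
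\]
Lemma \ref{lem}, with $t_n=\gamma_n$ and $\eta=1-\varepsilon$, gives
$\sum_n\|w_n-U_nw_n\|^2<+\infty$ and $w_n\rightharpoonup\ov w\in Z$. Summable
sequences are square summable, so (i) holds. Then
$\wt w_n\rightharpoonup\ov w$ as well, which proves (ii).
\end{proof}

\section{Application to convex minimization}\label{secConv}

For completeness we recall how the convergence results of
\cite[Section 4]{BotHen} follow. The duality argument is the one given there.
For functions, $\psum$ denotes infimal convolution and ${}^*$ the conjugate.

\begin{problem}\label{probc}
Keep the spaces, vectors and linear operators of Problem \ref{prob}. Let $f,h$
on $\h$, $g_i$ on $\X_i$ and $l_i$ on $\Y_i$ be proper, convex and lower
semicontinuous, with $h$ differentiable and $\nabla h$ $\mu$-Lipschitz. The
primal problem is to minimize
\[
f(x)+h(x)-\ip xz+\sum_{i=1}^m\big((g_i\circ K_i)\psum(l_i\circ M_i)\big)(L_ix-r_i).
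\]
The dual problem is to maximize, subject to $K_i^*p_i=M_i^*q_i$ for all $i$,
\[
-(f^*\psum h^*)\Big(z-\sum_{i=1}^mL_i^*K_i^*p_i\Big)
-\sum_{i=1}^m\big(g_i^*(p_i)+l_i^*(q_i)+\ip{p_i}{K_ir_i}\big).
\]
\end{problem}

\begin{theorem}
Take $A=\partial f$, $B_i=\partial g_i$, $D_i=\partial l_i$ and $C=\nabla h$,
and assume that \eqref{primal} has a solution. Then Theorems \ref{th1} and
\ref{th2} apply. In both, $\ov x$ is primal optimal and $(\ov{\f p},\ov{\f q})$
is dual optimal for Problem \ref{probc}.
\end{theorem}

\begin{proof}
Subdifferentials of proper, convex, lower semicontinuous functions are
maximally monotone, and a $\mu$-Lipschitz gradient of a convex function is
$\mu^{-1}$-cocoercive \cite[Theorem 20.40 and Corollary 18.16]{BauCom11}. So
both theorems apply. Let $x$ and $\f y$ be arbitrary, let $(\f p,\f q)$ be dual
feasible, and let $s+s'=z-\sum_iL_i^*K_i^*p_i$. Adding the Young--Fenchel
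inequalities for $f$, $h$, $g_i$ and $l_i$ gives
\begin{multline*}
f(x)+h(x)-\ip xz+\sum_i\big(g_i(K_i(L_ix-r_i-y_i))+l_i(M_iy_i)\big)\\
\ge-f^*(s)-h^*(s')-\sum_i\big(g_i^*(p_i)+l_i^*(q_i)+\ip{p_i}{K_ir_i}\big).
\end{multline*}
Optimizing over $\f y$ and $(s,s')$ shows that no dual value exceeds a primal
value. By \eqref{pd}, equality holds at $(\ov x,\ov{\f p},\ov{\f q},\ov{\f y})$
with $s'=\nabla h(\ov x)$, which proves optimality.
\end{proof}

\end{document}
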